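\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cF}{\mathcal F}

\title{Tracking Diffusions on Submodular Hypergraphs:\\ PSPACE-Completeness and a Trichotomy in the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic decomposable submodular function minimization finds the stationary point of the nonlinear diffusion behind hypergraph PageRank, in time polynomial in $\log(1/\epsilon)$. We classify the cost of computing the diffusion itself to accuracy $\epsilon$. Every finite family of splitting functions falls into one of three regimes. For undirected edges, the cost is polylogarithmic in $1/\epsilon$. For directed edges, we give an algorithm whose cost is exponential in roughly $\sqrt{\log(1/\epsilon)}$, and we show that the square root is optimal under the Exponential Time Hypothesis. Once any splitting function on three or more vertices is allowed, a power of $1/\epsilon$ is sufficient and, under the same hypothesis, necessary. In both nonlinear regimes the problem is PSPACE-complete. In particular, it is PSPACE-complete to find the sign of one vertex after labels in $\{-1,0,1\}$ have diffused for one unit of time on an unweighted hypergraph with hyperedges of size at most three. The proof also gives graphs of maximum degree four whose total variation flow has exponentially many breakpoints.
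\end{abstract}

\section{Introduction}
A set function $F$ is submodular if $F(S)+F(T)\ge F(S\cup T)+F(S\cap T)$ for all $S,T$. A submodular hypergraph on $[N]=\{1,\dots,N\}$ is a list $F_1,\dots,F_R$ of such functions, each giving the cost of splitting one hyperedge~\cite{LM,Y19}. If $f_r$ is the Lov\'asz extension of $F_r$, the energy
\[
Q(x)=\frac12\sum_{r\in[R]}[f_r(x)]^2
\]
takes the place of the Laplacian quadratic form of a graph. Its gradient flow is the \emph{diffusion process} (DP). This process stands in for the random walk in the spectral theory of hypergraphs~\cite{Louis,CLTZ}, directed graphs~\cite{Y16} and directed hypergraphs~\cite{CTWZ}. When a teleportation term is added, its stationary point is the PageRank vector.

The stationary point is computationally well understood. Li, He and Milenkovic~\cite{LHM,LHM2} expressed it as an instance of \emph{quadratic decomposable submodular function minimization} (QDSFM) and gave linearly convergent solvers. Fujii et al.~\cite{FSY} solved general submodular Laplacian systems in polynomial time. Yoshida~\cite{Y26} reached almost-linear time for ordinary hypergraphs.

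Less is known about the process. Chan et al.~\cite{CLTZ} computed its instantaneous velocity through densest subset problems. Ikeda et al.~\cite{IMTY} described it as a succession of graph diffusions that change when new ties occur, and approximated it in time polynomial in $1/\epsilon$. Ameranis et al.~\cite{ACDOT} proposed a discrete-time substitute. Li, He and Milenkovic~\cite[Section 3]{LHM} remarked that following the DP precisely is difficult, although its stationary point is easy to find. To our knowledge, it has remained open whether this difference is inherent. On a graph there is no such difference, since the heat kernel is a matrix exponential.

We show that the difference is inherent in every nonlinear model, and we quantify it. First, we prove a trichotomy for all finite families of splitting functions (Theorem~\ref{thm:main}). Second, for directed graphs we replace the polynomial dependence on $1/\epsilon$ by a subpolynomial one, with a nearly matching conditional lower bound. Third, we prove hardness for inputs that contain no numbers other than labels in $\{-1,0,1\}$ (Theorem~\ref{thm:labels}). Finally, we show unconditionally that the DP and the total variation flow can pass through exponentially many regimes (Theorem~\ref{thm:breaks}).

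The closest precedent is Kawamura's theorem that Lipschitz differential equations can have PSPACE-complete solutions~\cite{Kaw}. We borrow two ideas from it: the computation is arranged in layers of decreasing magnitude, and quantifiers are evaluated by adding truth values and later subtracting them. In Kawamura's setting the right-hand side is an arbitrary polynomial-time function of time, so it supplies both a clock and the formula. Similarly, the hardness of online gradient descent~\cite{CRW} uses a sequence of different losses. Our system is autonomous and dissipative, and all its interactions are reciprocal, unweighted copies of one given function. Most of the work goes into building clocks under these restrictions while losing as few bits of precision as possible. Doubling a frequency by folding a triangle wave, and counting pieces layer by layer, are familiar from depth separation for neural networks~\cite{Tel}.

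\section{Notation and Problem Formulation}
A \emph{splitting function} of arity $k\ge2$ is a submodular $F:2^{[k]}\to\mathbb Q_{\ge0}$ with $F(\emptyset)=F([k])=0$ that depends on all $k$ elements. Its base polytope and Lov\'asz extension are
\[
B=\{y\in\mathbb R^k: y(S)\le F(S)\ \forall S,\ y([k])=0\},\qquad f(x)=\max_{y\in B}\langle y,x\rangle ,
\]
where $y(S)=\sum_{i\in S}y_i$. Since $0\in B$, we have $f\ge0$, and $f^2$ is convex. A splitting function of arity two is \emph{symmetric} if $F(\{1\})=F(\{2\})$.

Fix a nonempty finite family $\cF$ of splitting functions and a rational $\alpha\in(0,1]$. Hidden constants depend only on $\cF$ and $\alpha$. An \emph{$\cF$-hypergraph} is a list of $R$ \emph{components}, each a member of $\cF$ applied to a tuple of distinct vertices. There are no weights. The degree $D_{vv}\ge1$ counts the components containing $v$, and $\Delta$ is the largest degree. For a positive diagonal matrix $W$, put $\|x\|_W^2=\sum_vW_{vv}x_v^2$. The DP is
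\begin{equation}\label{eq:DP}
\dot x\in(1-\alpha)(a-x)-\alpha D^{-1}\partial Q(x),\qquad x(0)=a .
\end{equation}
This is the process of~\cite{LHM}, which is written there in the variable $D^{1/2}x$. For $\alpha=1$ it is the heat equation. For $\alpha<1$ its stationary point solves the QDSFM problem $\min_x\|x-a\|_W^2+\sum_r[f_r(x)]^2$ with $W=\frac{1-\alpha}{\alpha}D$. We call the contribution of a component to $-\partial Q$ its \emph{force}.

\medskip\noindent
\textsc{Track}$(\cF)$: given an $\cF$-hypergraph, rational $a\in[-1,1]^N$ and $t\in[0,1]$, and $L\ge1$ in unary, output $\hat x$ with $\|\hat x-x(t)\|_\infty\le\epsilon=2^{-L}$.
\medskip

We count bit operations and write $\poly$ for a polynomial in the input length, which includes $L$. We call the problem PSPACE-complete if it is solvable in polynomial space and every language in PSPACE reduces in polynomial time to reading the sign of one output coordinate. The Exponential Time Hypothesis (ETH)~\cite{IP} states that, for some $c_0>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{c_0n})$.

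\begin{theorem}\label{thm:main}
Exactly one of the following cases applies to $\cF$.
\begin{enumerate}
\item[(a)] All members have arity two and are symmetric. Then \textsc{Track}$(\cF)$ is solvable in time $\poly$.
\item[(b)] All members have arity two and some member is not symmetric. Then \textsc{Track}$(\cF)$ is PSPACE-complete and is solvable in time $\poly\cdot4^{\sqrt{L\log_2(2\Delta L)}}$. Under ETH there is a $c>0$ such that it is not solvable in time $\poly\cdot2^{c\sqrt L}$, even on inputs of length $L^{O(1)}$.
\item[(c)] Some member has arity at least three. Then \textsc{Track}$(\cF)$ is PSPACE-complete and is solvable in time $\poly\cdot4^L$. Under ETH there is a $c>0$ such that it is not solvable in time $\poly\cdot2^{cL}$.
\end{enumerate}
\end{theorem}

Part (a) and the upper bound in (c) are standard, and we include their short proofs. On inputs of length $L^{O(1)}$, the exponents in (b) differ by a factor $O(\sqrt{\log L})$. We do not determine the best constant in the exponent of (c). The upper bounds show that hardness can arise only at superpolynomially small $\epsilon$.

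All our perturbation arguments use the following classical property of convex gradient flows.

\begin{lemma}\label{lem:contract}
Let $U:\mathbb R^N\to\mathbb R$ be convex and let $W$ be positive diagonal. For each $x(0)$, the inclusion $W\dot x\in-\partial U(x)$ has a unique Lipschitz solution, and $\|\dot x\|_W\le\|g\|_{W^{-1}}$ almost everywhere for every $g\in\partial U(x(0))$. If $y$ is Lipschitz and $W\dot y\in-\partial U(y)+e$ almost everywhere, then
\[
\|x(t)-y(t)\|_W\le\|x(0)-y(0)\|_W+\int_0^t\|e\|_{W^{-1}} .
\]
\end{lemma}

We call $e$ the \emph{residual} of $y$. The DP is the case $W=D$, $U=\frac{1-\alpha}2\|x-a\|_D^2+\alpha Q$. Proofs omitted from the main text are in the Supplement.

\section{Applications}
Table~\ref{tab} places the usual regularizers in the trichotomy.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
One component of $2Q$ & Structure & Cost of $L$ bits of $x(t)$\\ \hline
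$(x_i-x_j)^2$ & graphs & $L^{O(1)}$\\ \hline
$(x_i-x_j)_+^2$ & directed graphs & $2^{\tilde\Theta(\sqrt L)}$\\ \hline
$\max_{i,j\in S_r}(x_i-x_j)^2$, $|S_r|\ge3$ & hypergraphs & $2^{\Theta(L)}$\\ \hline
any $[f_r(x)]^2$ of arity $\ge3$ & directed or submodular hypergraphs & $2^{\Theta(L)}$\\ \hline
\end{tabular}
\caption{Costs on inputs of length $L^{O(1)}$. Lower bounds assume ETH, and $\tilde\Theta$ hides logarithmic factors. For $\alpha<1$ the stationary point costs $L^{O(1)}$ in every row.}\label{tab}
\end{table}

\textbf{\emph{Semi-supervised learning.}} One way to classify vertices is to let the known labels diffuse and then read off signs. The next theorem concerns this rule for ordinary hypergraphs, where $f_r(x)=\max_{i,j\in S_r}(x_i-x_j)$.

\begin{theorem}\label{thm:labels}
Let $\alpha=1$. Given an unweighted hypergraph with hyperedges of sizes two and three, labels $a\in\{-1,0,1\}^N$, and a vertex $o$ promised to satisfy $|x_o(1)|\ge2^{-N}$, it is PSPACE-complete to decide whether $x_o(1)>0$. The ETH lower bound of Theorem~\ref{thm:main}(c) also holds for such hypergraphs and labels at time $t=1$.
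\end{theorem}

\textbf{\emph{PageRank and total variation.}} A natural way to follow the DP is to solve a linear system of differential equations until the extreme vertices of some hyperedge change, and then restart. The same idea applies to the \emph{total variation (TV) flow} of a graph with weights $w\ge0$ and a constant drift $b$:
\begin{equation}\label{eq:TV}
\dot\zeta\in b-\partial V(\zeta),\qquad V(\zeta)=\sum_{\{u,v\}}w_{uv}|\zeta_u-\zeta_v| .
\end{equation}
See~\cite{KSS} for the piecewise affine structure of TV flows on graphs. We call $w$, $b$ and $\zeta(0)$ the \emph{data} of the flow. Both procedures can take exponentially many steps.

\begin{theorem}\label{thm:breaks}
There are $N$-vertex graphs of maximum degree four, with rational data of $O(N)$ bits each, for which~\eqref{eq:TV} has $2^{\Omega(N)}$ breakpoints in $[0,1]$. There are unweighted $3$-uniform hypergraphs of maximum degree five, with initial values of $O(N)$ bits each, in which the vertex holding the maximum of one hyperedge changes $2^{\Omega(N)}$ times in $[0,1]$ under~\eqref{eq:DP}. Computing $L$ bits of the flow~\eqref{eq:TV} on general graphs is PSPACE-hard.
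\end{theorem}

\section{Algorithms for Tracking the Diffusion}
For general $\cF$ we use small subgradient steps. Bounds of this type are known; see~\cite[Theorem 3]{IMTY}.

\begin{lemma}\label{lem:euler}
\textsc{Track}$(\cF)$ is solvable simultaneously in time $\poly\cdot4^L$ and space $\poly$.
\end{lemma}

Now suppose that $F$ has arity two. The force on $v$ of a component on $\{u,v\}$ is
\begin{equation}\label{eq:arc}
A_1(x_u-x_v)\pm A_2|x_u-x_v|,\qquad A_1=\tfrac{F(\{1\})^2+F(\{2\})^2}2,\quad A_2=\tfrac{F(\{1\})^2-F(\{2\})^2}2,
\end{equation}
where the sign is set by the order of $u$ and $v$ in the component. If all members of $\cF$ have arity two, then~\eqref{eq:DP} reads $\dot x=\Phi(x)$, with $\Phi$ piecewise linear and $O(1)$-Lipschitz in $\ell_\infty$. The solution may cross the kinks of $\Phi$ exponentially often. A low-order Picard iterate crosses them far less often, and Algorithm 1 balances its order $k$ against the step length $h$.

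\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Piecewise Picard Method for Arity Two}\\ \hline
0: Set $y\leftarrow a$. Cut $[0,t]$ into steps of length $h$, the last one possibly shorter.\\
1: For each step, set $y^{(0)}\equiv y$, and for $j=0,\dots,k-1$:\\
2: \quad For each component $\{u,v\}$, locate the sign changes of $y_u^{(j)}-y_v^{(j)}$ on the grid $\delta\mathbb Z$.\\
3: \quad Using these signs in~\eqref{eq:arc}, form the piecewise polynomial $y^{(j+1)}=y+\int\Phi(y^{(j)})$.\\
4: At the end of the step, set $y$ to the final value of $y^{(k)}$, rounded to $\delta\mathbb Z^N$.\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:picard}
Suppose that all members of $\cF$ have arity two, and let $1\le k\le L$. With suitable $h$ and $\delta$, Algorithm 1 solves \textsc{Track}$(\cF)$ in time $\poly\cdot2^{L/k}(2\Delta k)^k$. If all members are symmetric, the factor $(2\Delta k)^k$ can be omitted.
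\end{theorem}

The choices $k=L$ and $k=\lceil\sqrt{L/\log_2(2\Delta L)}\rceil$ give the upper bounds in Theorem~\ref{thm:main}(a) and (b).

\section{Evaluating Formulas by Integration}
The lower bounds pass through an intermediate model. A \emph{cascade} is a directed acyclic multigraph whose nodes carry \emph{signals} $\xi_v:[0,1]\to\mathbb R$. Some source nodes are \emph{inputs}, and their signals are prescribed. Every other node has a given initial value and obeys
\begin{equation}\label{eq:cascade}
\dot\xi_v=b_v+\sum_{e=(u,v)}c_e\sgn(\xi_u-\theta_e),\qquad c_e\ne0 .
\end{equation}
Inputs have level $0$. Any other node has the least positive level exceeding the levels of its predecessors. The \emph{depth} is the largest level. For $K\ge2$, the cascade is \emph{$K$-bounded} if its numbers of nodes and edges, and the absolute values of its parameters and input signals, are at most $K$, and if
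\begin{equation}\label{eq:trans}
\operatorname{meas}\{t:|\xi_u(t)-\theta_e|\le\delta\}\le K\delta\qquad\text{for all }e=(u,v),\ \delta>0 .
\end{equation}

A diffusion will realize a cascade only approximately. An \emph{$\eta$-run} is a family of Lipschitz functions $\tilde\xi_v$ with the following properties. At an input, $\|\tilde\xi_v-\xi_v\|_\infty\le\eta$. At any other node, $\tilde\xi_v(0)=\xi_v(0)$, and at almost every time
\[
\Big|\dot{\tilde\xi}_v-b_v-\sum_{e=(u,v)}c_e\sigma_e\Big|\le\eta
\]
for some $\sigma_e\in[-1,1]$ that equal $\sgn(\tilde\xi_u-\theta_e)$ whenever $|\tilde\xi_u-\theta_e|>\eta$.

\begin{lemma}\label{lem:stable}
In an $\eta$-run of a $K$-bounded cascade of depth $\ell$, every node satisfies $\|\tilde\xi_v-\xi_v\|_\infty\le(5K^3)^\ell\eta$.
\end{lemma}

Let $C$ be the triangle wave of period one with $C(t)=t$ on $[-\frac14,\frac14]$ and $C(t)=\frac12-t$ on $[\frac14,\frac34]$. A \emph{clock} of phase $\vartheta$ is a uniformly bounded sequence of signals $\pi_0,\pi_1,\dots$ such that
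\[
\sgn\pi_j(t)=\sgn C(2^jt+\vartheta),\qquad \operatorname{meas}\{t:|\pi_j(t)|\le\delta\}\le2^{O(j+1)}\delta .
\]
We reduce from sentences of the form
\begin{equation}\label{eq:Psi}
\Psi=\exists z_1\cdots\exists z_i\ \forall z_{i+1}\exists z_{i+2}\cdots\forall z_{n-1}\exists z_n\ \varphi(z),\qquad d:=n-i+1,
\end{equation}
where $n-i$ is even and $\varphi$ is a 3-CNF with distinct clauses. For $i=0$, deciding $\Psi$ is PSPACE-complete~\cite{SM}. For $i=n$ it is 3-SAT, and $d=1$. We say that a number \emph{decides $\Psi$ with margin $\mu$} if it is at least $\mu$ when $\Psi$ is true and at most $-\mu$ otherwise.

\begin{lemma}\label{lem:logic}
Fix a clock. For every $\Psi$ there is a $2^{O(n)}$-bounded cascade of size $n^{O(1)}$ and depth $O(d)$, with a node $o$ such that $\xi_o(1)$ decides $\Psi$ with margin $1$. Its inputs are $\pi_0,\dots,\pi_{2n}$, and they are read only at threshold zero. Its parameters lie in $\mathbb Q(\vartheta)$ and are computable in polynomial time.
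\end{lemma}

A cascade can also generate its own clock. We call a cascade \emph{layered} if its nodes are divided into numbered layers and every edge leads from one layer to the next.

\begin{lemma}\label{lem:clock}
For every $\Psi$ one can construct in polynomial time a layered, $2^{O(n)}$-bounded cascade with rational parameters, no inputs and $O(n)$ layers, and a number $\eta=2^{-O(nd)}$, such that in every $\eta$-run $\tilde\xi_o(1)$ decides $\Psi$ with margin $\frac12$.
\end{lemma}

For 3-SAT the tolerance is $2^{-O(n)}$, although the depth is $\Theta(n)$. Lemma~\ref{lem:stable} alone would give $2^{-O(n^2)}$, which is too weak for Theorem~\ref{thm:main}(b).

\section{Embedding Cascades into Diffusions}
\textbf{Arity two.} The term $|x_u-x_v|$ in~\eqref{eq:arc} provides thresholds. If each layer is much smaller than the preceding one, its reaction on that layer is negligible for a short time.

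\begin{lemma}\label{lem:arcs}
Let $F$ have arity two and not be symmetric. Consider a layered $K$-bounded cascade with rational parameters, no inputs and $\ell$ layers, and let $0<\eta<\frac12$. In polynomial time one can construct an $\{F\}$-hypergraph whose vertices include the nodes, a vector $a\in[-1,1]^N$, a time $\tau\le1$, and scales $\lambda_v\ge(\eta/K)^{O(\ell)}$, such that the functions $x_v(\tau t)/\lambda_v$ form an $\eta$-run.
\end{lemma}

\textbf{Arity at least three.} The embedding above spends $O(n)$ bits of precision on each doubling of the clock frequency. For case (c) we can afford only $O(1)$ bits per doubling. The reactions between stages are then too large to neglect, so we construct a TV flow that accounts for them exactly. A TV instance is \emph{mirrored} if a fixed-point-free involution $v\mapsto\bar v$ preserves its weights and negates its drifts and initial values. By uniqueness, its flow satisfies $\zeta_{\bar v}=-\zeta_v$.

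\begin{lemma}\label{lem:osc}
There are an algebraic number $s\in(55,56)$ and a clock with phase in $\mathbb Q(s)$ for which the following holds. For each $m\ge4$ one can construct in time $m^{O(1)}$ a mirrored TV instance with $6(m+1)$ vertices, maximum degree four, and data in $\mathbb Q(s)$ of magnitude $O(1)$. There is a curve $\zeta^\circ$ on $[0,1]$ that starts at its initial vector, has residual $O((2/s)^m)$, and satisfies:
\begin{enumerate}
\item[(i)] $\pi_0,\dots,\pi_{m-4}$ are coordinates of $\zeta^\circ$;
\item[(ii)] for each $4\le j\le m$, the difference of $\zeta^\circ$ across some edge alternates $\Omega(2^j)$ times between positive and negative values of magnitude $\Omega(s^{-j})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tvhard}
For every $\Psi$ one can construct in polynomial time a TV instance with rational data of magnitude $O(1)$ and a vertex $o$ such that $\zeta_o(1)$ decides $\Psi$ with margin $2^{-O(nd^2)}$.
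\end{lemma}

Every splitting function of arity at least three has a kink at a point where $f>0$. Near such a point, $f^2$ acts as an edge of a TV instance, and the weight of that edge is stored in the initial values of auxiliary vertices.

\begin{lemma}\label{lem:kink}
Let $F$ have arity at least three. Consider a TV instance with $N_0$ vertices and edges in total, maximum degree $\Delta_0\ge1$, and rational data of magnitude $O(1)$. Given a rational $\tau\in(0,1]$, one can construct in polynomial time an $\{F\}$-hypergraph with $O(N_0\Delta_0)$ components and maximum degree $\Delta_0+1$, a vector $a\in[-1,1]^N$, and $\lambda\ge N_0^{-O(1)}$, such that
\[
\big|x_v(\tau t)/(\lambda\tau)-\zeta_v(t)\big|\le N_0^{O(1)}\tau
\]
for all $t\in[0,1]$ and all vertices $v$ of the TV instance. The statement also holds with $D+I$ in place of $D$ in~\eqref{eq:DP}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
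The upper bounds follow from Lemma~\ref{lem:euler} and Theorem~\ref{thm:picard}. In case (b), Lemmas~\ref{lem:clock} and~\ref{lem:arcs} produce in polynomial time an instance in which $x_o(\tau)$ decides $\Psi$ with margin $2^{-O(n^2d)}$. In case (c), Lemmas~\ref{lem:tvhard} and~\ref{lem:kink}, with a sufficiently small $\tau=2^{-O(nd^2)}$, give margin $2^{-O(nd^2)}$.

Taking $i=0$ in~\eqref{eq:Psi} proves PSPACE-hardness. Taking $i=n$ reduces 3-SAT to inputs of length $n^{O(1)}$, with $L=\Theta(n^2)$ in case (b) and $L=\Theta(n)$ in case (c). For small enough $c$, the stated running times would therefore contradict ETH.
\end{proof}

\section{Extension to Labeled Data and Unit Time}
The instances above use a short time $\tau$ and initial values with many digits. To remove both features, we keep the hard instance at rest at zero until shortly before time $1-\tau$. Each vertex is then pushed to its required value by a brief pulse from a labeled tree. This is possible because a hyperedge exerts no force on a vertex strictly between its extremes.

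\begin{lemma}\label{lem:pulse}
There is an absolute $c>0$ with the following property. Let $\nu>0$ be sufficiently small, $t_0\in[\frac12,1-\nu]$ and $\chi\in[0,\nu^3]$, all rational. In polynomial time one can construct a tree with labels in $\{-1,0,1\}$ and an edge $\{g,u\}$ whose heat diffusion $y$ satisfies:
\begin{enumerate}
\item[(i)] $y_u\ge\frac15$ on $[0,1]$;
\item[(ii)] $y_g\le0$ on $[0,t_0-\nu]$ and $y_g\le-c\nu^2$ on $[t_0+\nu,1]$;
\item[(iii)] on $[t_0-\nu,t_0+\nu]$, one has $|\dot y_g|=O(\nu)$ and $\max y_g=\chi+O(\nu^4)$.
\end{enumerate}
The degree $\Gamma=O(\log^2(1/\nu))$ of $g$ depends only on $\nu$, and the tree has $\Gamma^{O(1)}$ vertices.
\end{lemma}

Section~\ref{sec:labels} of the Supplement proves this lemma and deduces Theorem~\ref{thm:labels}.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Proofs for the Algorithms}
\subsection{Proof of Lemma~\ref{lem:contract}}
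Existence of a Lipschitz solution is~\cite[Theorem 3.1]{Bre}. Monotonicity of $\partial U$ gives $\frac12\frac d{dt}\|x-y\|_W^2\le\|e\|_{W^{-1}}\|x-y\|_W$, which yields the estimate and uniqueness. The constant curve $x(0)$ has residual $g$. Hence $\|x(t+h)-x(t)\|_W\le\|x(h)-x(0)\|_W\le h\|g\|_{W^{-1}}$. \qed

\subsection{Proof of Lemma~\ref{lem:euler}}
Subgradients of $U$ grow at most linearly. By Lemma~\ref{lem:contract}, there is therefore a $G=\poly$ such that $\|g\|_{D^{-1}}\le G-1$ for all subgradients at points within $D$-distance $2$ of $x([0,1])$. Let $h$ be the largest power of two below $\epsilon^2/(6G^2)$.

Set $y_0=a$ and $y_{j+1}=y_j-h\tilde g_j$. Here $g_j\in\partial U(y_j)$ is found by sorting within each component, and $\tilde g_j$ is a dyadic rounding of $D^{-1}g_j$ with error at most $h$ in the $D$-norm. Let $y(t)$ be the linear interpolation. As long as $\|x-y\|_D\le1$, on the $j$-th step we have
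\begin{align*}
\tfrac12\tfrac d{dt}\|x-y\|_D^2
&=\langle\dot x+D^{-1}g_j,x-y_j\rangle_D+\langle\dot x+D^{-1}g_j,y_j-y\rangle_D+\langle\tilde g_j-D^{-1}g_j,x-y\rangle_D\\
&\le0+2G^2h+h .
\end{align*}
Thus $\|x-y\|_D\le\epsilon$ throughout $[0,1]$. Only the current iterate and a counter are stored, and both have polynomial length. \qed

\subsection{Proof of Theorem~\ref{thm:picard}}
Let $\kappa\ge1$ be a Lipschitz constant for $\Phi$ in $\ell_\infty$. Because of the normalization by $D$, we can take $\kappa=O(1)$. Put $P=(2\Delta k)^k$. Let $h=2^{-\lceil L/k\rceil-c}$ for a large constant integer $c$, and let $\delta$ be the largest power of two below $h^{k+1}/P$.

Suppose that each coordinate of $y^{(j)}$ has at most $P_j$ polynomial pieces, of degree at most $j$. A difference $y_u^{(j)}-y_v^{(j)}$ has at most $2P_j$ pieces, and its sign changes split each into at most $j+1$ parts. A coordinate of $\Phi$ involves at most $\Delta$ differences. Hence $P_{j+1}\le2\Delta(j+1)P_j$, and $P_k\le P$.

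The sign changes of a rational polynomial can be located to within $\delta$ in time polynomial in its length and $\log(1/\delta)$~\cite{BPR}. All breakpoints lie in $\delta\mathbb Z$. Each round therefore multiplies a common denominator of the coefficients by an integer of polynomial length, and multiplies a bound on their magnitudes by $O(k)$. All numbers have polynomial length, and the total time is $\poly\cdot P/h$.

For each component, Step 3 uses a wrong sign on a set of measure at most $P\delta$. While the iterates are $O(1)$, each round thus differs from the exact Picard map by $O(P\delta)$. That map contracts by the factor $\kappa h\le\frac12$. Including the final rounding, one step therefore has error $O((\kappa h)^{k+1})$. Exact solutions are $O(1)$ and separate by at most a factor $e^\kappa$ on $[0,1]$. By induction the iterates remain $O(1)$, and the total error is $O((\kappa h)^k)\le2^{-L}$.

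In the symmetric case $\Phi$ is affine. Step 2 is then skipped and each iterate has one piece. \qed

\section{Proofs for Cascades}
\subsection{Proof of Lemma~\ref{lem:stable}}
Suppose that all predecessors of $v$ have error at most $E$, where $E\ge\eta$. Then $\sigma_e=\sgn(\xi_u-\theta_e)$ unless $|\xi_u-\theta_e|\le2E$. By~\eqref{eq:trans}, the error at $v$ is at most $\eta+K\cdot2K\cdot2KE\le5K^3E$. Induct on the level. \qed

\subsection{Proof of Lemma~\ref{lem:logic}}
We identify nodes with their signals. An affine combination of non-input nodes again has the form~\eqref{eq:cascade}, so it can be made a node without increasing the depth.

\emph{Removing the phase.} Put $t'=2^jt+\vartheta$. The derivative of $C(t'-\frac14)$ in $t$ is $2^j\sgn\pi_j$, and that of $C(t')$ is $-2^j\sgn C(t'-\frac14)$. Both functions are therefore nodes, and so is
\[
G_j=C(\vartheta)\,C(t'-\tfrac14)-C(\vartheta-\tfrac14)\,C(t').
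\]
The point $(C(t'),C(t'-\frac14))$ moves counterclockwise at constant speed around the square $|x|+|y|=\frac14$. The signal $G_j$ is the determinant of its initial and current positions. Hence $G_j$ has the sign of $C(2^jt)$, and $|G_j|=\Omega(|C(2^jt)|)$. Integrating $2^j\sgn G_j$ gives the node $T_j=\operatorname{dist}(2^jt,\mathbb Z)$.

Call a function a \emph{wave} if it is continuous, odd and piecewise linear, has period $2^{-j}$ for some $0\le j\le2n$, and has $O(1)$ pieces per period. Its derivative is even and periodic, so it is a step function of $T_j$. Every wave is thus a node of level $O(1)$ with $O(1)$ incoming edges.

\emph{A gate.} Let $\Lambda$ be a wave that vanishes outside nonoverlapping \emph{windows} of common length $\omega$, and is a symmetric tent of height $+1$ or $-1$ on each window. Let $Y\le0$ be a node that has a constant integer value on each window. Define $Z=Z[Y,\Lambda]$ by $Z(0)=0$ and
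\[
\dot Z=\omega^{-1}\big[\sgn(Y+\Lambda-\tfrac12)-\sgn(Y-\Lambda-\tfrac12)\big].
\]
The bracket is nonzero only on the middle half of a window where $Y=0$. Across such a window, $Z$ changes monotonically by the height of the tent. Elsewhere $Z$ is constant.

\emph{Clauses.} An \emph{$l$-block} is one of the $4^l$ equal subintervals of $[0,1]$. Its \emph{core} is the part at relative position $[\frac7{16},\frac9{16}]$. Put $z_l(t)=\lfloor4^lt\rfloor\bmod2$, so that an $l$-block fixes $z_1,\dots,z_l$. Let $X_l$ be obtained from $z_l$ by replacing each jump with a linear ramp of half-width $4^{-n}/4$. Then $X_l-\frac12$ is a wave, and $X_l=z_l$ on the middle half of each $n$-block.

For a clause $\mathsf c$, let $Y_{\mathsf c}$ be minus the sum of its literals, each represented by $X_l$ or $1-X_l$. Let $\Lambda$ have a positive tent at relative position $[\frac14,\frac38]$ of each $n$-block, and a negative tent at $[\frac58,\frac34]$. Set $Y_n=-\sum_{\mathsf c}Z[Y_{\mathsf c},\Lambda]$. Then $Y_n\le0$, and on the core of an $n$-block $-Y_n$ is the number of violated clauses.

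\emph{Quantifiers.} Define Boolean functions by $h_n=\varphi$ and $h_{l-1}=\neg\exists z_l\,h_l$. We construct nodes $Y_l$ for $l=n,\dots,i$ with the following property:
\begin{quote}
$Y_l\le0$ everywhere, and on the core of each $l$-block $Y_l$ is a constant integer, which is zero exactly when $h_l(z_1,\dots,z_l)=1$.
\end{quote}
This holds for $l=n$. An $(l-1)$-block consists of four $l$-blocks, on which $z_l=0,1,0,1$. Let $\Lambda_l$ have tents of heights $+1,+1,-1,-1$ on their cores. This is a wave of period $4^{1-l}$. Write $h^0,h^1$ for the values of $h_l$ at $z_l=0,1$ in the given block. After the four windows, $Z[Y_l,\Lambda_l]$ equals
\[
h^0,\qquad h^0+h^1,\qquad h^1,\qquad 0,
\]
respectively. The core of the $(l-1)$-block lies between the second and third windows. Hence $Y_{l-1}=-Z[Y_l,\Lambda_l]$ has the required property.

\emph{Output.} Since $h_{l-2}=\forall z_{l-1}\exists z_l\,h_l$, the sentence $\Psi$ holds exactly when $h_i=1$ on some $i$-block. Let $\Lambda$ have a positive tent on the first half of the core of each $i$-block and a negative tent on the second half. With $\omega$ the window length, put
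\[
\xi_o(0)=-1,\qquad\dot\xi_o=2\omega^{-1}\big[\sgn(Y_i+\Lambda-\tfrac12)+1\big].
\]
Then $\xi_o(1)$ equals $-1$ plus twice the number of such blocks.

The depth is $O(d)$, the size is polynomial, and all parameters have magnitude $2^{O(n)}$. Condition~\eqref{eq:trans} is immediate for $\pi_j$, $C(t'-\frac14)$, $G_j$ and $T_j$. The remaining edges read some $Y\pm\Lambda$ at threshold $\frac12$. If $|Y\pm\Lambda-\frac12|<\frac12$, the time lies in a window with $Y=0$, where the slope has magnitude $2/\omega$. So~\eqref{eq:trans} holds for these edges too. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}
The signals $C_j(t)=2^{-j}C(2^jt)$ form a clock of phase zero. Put $\theta_j=2^{-j}/8$, half the maximum of $C_j$. Starting from a node with signal $t$, they are generated by
\[
\dot C_0=1-\sgn(t-\tfrac14)+\sgn(t-\tfrac34),\qquad
\dot C_{j+1}=\sgn(C_j+\theta_j)-\sgn(C_j-\theta_j)-1 .
\]
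Thus $C_{j+1}(t)+t$ is twice the time that $C_j$ has spent in the band $[-\theta_j,\theta_j]$.

Consider an $\eta$-run of this chain. Let $E_j=\|\tilde C_j-C_j\|_\infty$, and let $E_{-1}\le\eta$ be the error of the first node. Lemma~\ref{lem:stable} gives $E_0=O(\eta)$. We claim that
\begin{equation}\label{eq:E}
E_{j+1}\le2E_j+O(2^j\eta)\qquad\text{if }E_{j-1},E_j,\eta<\theta_j/4 .
\end{equation}

The predecessor of $C_j$ has slope $\pm1$ and crosses its thresholds exactly at the turning points of $C_j$. At times farther than $\theta_j/2$ from these points, we therefore have $|\dot{\tilde C}_j-\dot C_j|\le\eta$. At all other times $|C_j|\ge\frac32\theta_j$, so $|\tilde C_j|>\theta_j+\eta$.

Cut $[0,1]$ at the turning points into $O(2^j)$ intervals. Consider one of them, with left endpoint $t_1$ and $\dot C_j=\varsigma\in\{\pm1\}$. On this interval $\tilde C_j$ spends time $O(\eta)$ within $\eta$ of $\pm\theta_j$. Let $\Pi$ be the projection onto the band. The time that $\tilde C_j$ spends in the band between $t_1$ and a time $t$ in the interval is
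\[
\varsigma\big[\Pi(\tilde C_j(t))-\Pi(\tilde C_j(t_1))\big]+O(\eta).
\]
The same formula holds for $C_j$ without the error term. At time $0$ and at every turning point, $\Pi(\tilde C_j)=\Pi(C_j)$. So each completed interval contributes only $O(\eta)$ to the difference of the two occupation times, and the current interval contributes at most $E_j+O(\eta)$. This proves~\eqref{eq:E}. By induction, $E_j=O((j+1)2^j\eta)$ for $j\le2n$, provided that $\eta\le2^{-cn}$ for a large constant $c$.

Attach the cascade of Lemma~\ref{lem:logic} to this clock. The result has depth $\ell=O(n)$. To make it layered, create a copy $(v,l)$ of each node $v$ for every $l$ between its level and $\ell$. Give $(v,l)$ the incoming edges of $v$, taken from the copies in layer $l-1$. The signals do not change.

Each copy of $C_j$ ends a copy of the chain just analyzed, so its error is $2^{O(n)}\eta$. If these copies are regarded as inputs, the remaining nodes form a $2^{O(n)}$-bounded cascade of depth $O(d)$. By Lemma~\ref{lem:stable}, the output error is $2^{O(nd)}\eta$. This is at most $\frac12$ for a suitable $\eta=2^{-O(nd)}$. \qed

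\section{Proofs for the Embeddings}
\subsection{Proof of Lemma~\ref{lem:arcs}}
We may assume that all $b_v=0$. Indeed, a nonzero drift can be replaced by an edge with threshold $0$ from a new node of constant value $1$ in the preceding layer. This adds at most one layer and changes $K$ by a constant factor. Since $\eta<\frac12$, these edges have $\sigma_e=1$ in every $\eta$-run. Number the layers from $1$.

\emph{Links.} Every vertex $v$ will have a mirror $\bar v$ with the opposite initial value. Every component on the ordered pair $(u,v)$ comes with one on $(\bar v,\bar u)$. By uniqueness, $x_{\bar v}=-x_v$. A \emph{link} from $u$ to $v$ consists of components on $(u,v)$ and $(\bar u,v)$, or on $(v,u)$ and $(v,\bar u)$, together with their mirrors. By~\eqref{eq:arc}, its force on $v$ is $\pm2A_2|x_u|+O(|x_v|)$, with the sign of our choice. Its force on $u$ is $O(|x_u|+|x_v|)$. By assumption $A_2\neq0$.

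\emph{Construction.} For each node $v$, create a vertex $v$ and, for each outgoing edge $e$, two vertices $v_e^+$ and $v_e^-$. Call all of these the \emph{copies} of $v$. For each edge $e=(u,v)$, give every copy of $v$ a positive link from $u_e^+$ and a negative link from $u_e^-$. Attach pendant vertices until all copies have the same degree $\Delta\ge1$. A pendant vertex takes the layer and initial value of its neighbor.

For a small rational $\nu>0$, put
\[
\tau=\nu^2,\qquad\lambda_w=\nu^{3l}\ \text{ for a vertex $w$ in layer }l,\qquad h_e=\frac{\Delta\nu c_e}{4\alpha A_2}.
\]
Start $v$ at $\lambda_v\xi_v(0)$, and start $v_e^\pm$ at $\lambda_v(\xi_v(0)-\theta_e\pm h_e)$.

\emph{Analysis.} Let $y_w(t)=x_w(\tau t)/\lambda_w$. As long as all $|y_w|\le4K^2$, pendant vertices satisfy $\dot y_w=O(K^2\nu^2)$, and every copy $w$ of a node $v$ satisfies
\begin{equation}\label{eq:copy}
\dot y_w=\frac{2\alpha A_2}{\Delta\nu}\sum_{e=(u,v)}\big(|y_{u_e^+}|-|y_{u_e^-}|\big)+O(K^2\nu^2).
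\end{equation}
The error collects teleportation, pendant components, outgoing links and the terms $O(|x_w|)$ of incoming links.

The main term of~\eqref{eq:copy} is identical for all copies of a node. Consequently $y_{u_e^\pm}=y_u-\theta_e\pm h_e+O(K^2\nu^2)$. For $z=y_u-\theta_e$, the number
\[
\sigma_e=\frac{|z+h_e|-|z-h_e|}{2h_e}
\]
lies in $[-1,1]$ and equals $\sgn z$ when $|z|\ge|h_e|$. Substituting into~\eqref{eq:copy} gives
\[
\dot y_w=\sum_{e=(u,v)}c_e\sigma_e+O(K^3\nu).
\]
Choose $\nu=(\eta/K)^{O(1)}$ so that this error and all $|h_e|$ are at most $\eta$. Then $|y_w|\le(2K+1)+(K^2+1)<4K^2$. By continuity the assumed bound holds on all of $[0,1]$. Hence the $y_v$ form an $\eta$-run, and $\|a\|_\infty\le4K^2\nu^3\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}
\emph{Two periodic functions.} The cubic $(1-M)(27+M)^2-(138-M)$ is positive at $0.8$ and negative at $0.9$. Fix a root $M$ between these points, and put
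\[
s=54+2M,\qquad\beta=\frac{276-2M}s=\frac{s(1-M)}2\in(4.9,5),\qquad\phi=\beta+2+2M\in(8.5,8.8).
\]
The equality of the two expressions for $\beta$ is the cubic equation. Define piecewise linear functions $p$ and $q$ of period $40$ by $p(t+20)=-p(t)$ and the following tables. Each slope refers to the segment that starts in its column.
\[
\begin{array}{c|cccc}
t&-1&1&10+\beta&19\\ \hline
p&-150&4M-42&10Ms&150\\
\dot p&s&s-20&-s-20&
\end{array}
\]
\[
\begin{array}{c|ccccc}
t&-1&14-M&21&24-M&39\\ \hline
q&-150&-10M&42-4M&10M&-150\\
\dot q&10&6&-14&-10&
\end{array}
\]
The slopes of $p$ follow from $s\beta=276-2M$ and $10Ms=10s-20\beta$.

Let $p^+(t)=p(2t+\phi)/s$. This function has period $20$. It increases from $-10M$ at time $14-M$ to $10M$ at time $24-M$, and decreases on the rest of its period. Almost everywhere,
\[
|\dot p|>35,\qquad6\le|\dot q|\le14,\qquad|\dot p^+|\le2(s+20)/s<3 .
\]
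Thus $p-q$ is strictly monotone on each of the two arcs of $\mathbb R/40\mathbb Z$ on which $p$ is monotone. Likewise $q-p^+$ is strictly monotone on each of the two arcs on which $q$ is monotone. Each difference therefore has at most two zeros per period, and the tables exhibit them. Modulo $40$,
\[
J_1:=\{p>q\}=(-1,21),\qquad J_2:=\{q>p^+\}=(14-M,24-M).
\]
Let $J_0=(\beta-10,\beta+10)$ be the arc on which $p$ increases. The tables give, almost everywhere,
\begin{align}
\dot p&=s(2\cdot\mathbf 1_{J_0}-1)-20(\mathbf 1_{J_1}-\mathbf 1_{J_1+20}),\label{eq:p}\\
\dot q&=20\cdot\mathbf 1_{J_1}-10-4\cdot\mathbf 1_{J_2},\label{eq:q}\\
\mathbf 1_{J_0}(2t+\phi)&=\mathbf 1_{J_2}(t)+\mathbf 1_{J_2+20}(t).\label{eq:double}
\end{align}

\emph{Cells.} Put $q^*(t)=q(t+20)$. For $j\ge0$, cell $j$ has vertices $p_j,q_j,q_j^*$, with intended trajectories
\[
s^{-j}p(2^jt-\phi),\qquad s^{-j}q(2^jt-\phi),\qquad s^{-j}q^*(2^jt-\phi).
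\]
It also has their three mirrors, with the negated trajectories. In units of $(2/s)^j$, the data are as follows:
\begin{itemize}
\item the edges $\{p_j,q_j\}$ and $\{\bar p_j,q_j^*\}$ have weight $10$;
\item the edges $\{q_j,p_{j+1}\}$ and $\{q_j^*,p_{j+1}\}$ have weight $2$;
\item the drift of $p_j$ is $s$, and the drifts of $q_j$ and $q_j^*$ are $-2$.
\end{itemize}
Add the mirror edges and drifts. The maximum degree is four.

We verify~\eqref{eq:TV} in the units and local time of cell $j$, in which $p_{j+1}$ follows $p^+$. The total force on $q_j$ is
\[
10\sgn(p-q)+2\sgn(p^+-q)-2,
\]
which equals~\eqref{eq:q}. Shifting time by $20$ handles $q_j^*$. The force on $p_j$ from its own cell is
\[
10\sgn(q-p)+10\sgn(-q^*-p)=-20(\mathbf 1_{J_1}-\mathbf 1_{J_1+20}),
\]
the second term of~\eqref{eq:p}. By~\eqref{eq:double}, the force on $p_{j+1}$ from cell $j$, together with its drift, is
\[
2\sgn(q-p^+)+2\sgn(q^*-p^+)+2=\frac2s\cdot s\big(2\cdot\mathbf 1_{J_0}(2t+\phi)-1\big).
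\]
This is the first term of~\eqref{eq:p} for cell $j+1$. The equations for the mirrors follow by symmetry.

\emph{The two ends.} Cell $0$ has no predecessor. For $t\in[0,\frac52]$ its local time lies in $[-8.8,-6]$, outside $J_0$. The first term of~\eqref{eq:p} is then the constant $-s$, so we change the drift of $p_0$ to $-s$ and that of $\bar p_0$ to $s$. Keep only the cells $0,\dots,m$. This leaves a residual $O((2/s)^m)$ on four vertices. Finally, multiply all weights and drifts by $\frac52$, which turns the time interval into $[0,1]$.

Let $\zeta^\circ$ consist of the intended trajectories. The vertex $p_{j+4}$ follows $\pi_j(t)=s^{-j-4}p(40\cdot2^jt-\phi)$. The function $p$ has two zeros per period, $20$ apart, and $|\dot p|>35$. Hence the $\pi_j$ form a clock with phase in $\mathbb Q(s)$, proving (i). The edge $\{p_j,q_j\}$ proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:tvhard}}
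Take the cascade of Lemma~\ref{lem:logic} for the clock of Lemma~\ref{lem:osc}. Replace each non-input node by shifted copies $\xi_u-\theta$, one for each threshold $\theta$ at which it is read, and keep the output node. Now all thresholds are zero. The cascade still has polynomial size and depth $O(d)$, and is $K$-bounded with $K=2^{O(n)}$. By Lemma~\ref{lem:stable}, for some $\eta=2^{-O(nd)}$ every $\eta$-run decides $\Psi$ with margin $\frac12$.

Start from the instance of Lemma~\ref{lem:osc}, and identify each input with the vertex that carries it. Let $\gamma>0$ be small, and let $l(v)$ be the level of $v$. For each non-input node add a vertex $v$ with initial value $\gamma^{l(v)}\xi_v(0)$ and drift $\gamma^{l(v)}b_v$. For each edge $e=(u,v)$, join $v$ to $u$ if $c_e>0$ and to $\bar u$ if $c_e<0$, with weight $\gamma^{l(v)}|c_e|$. Add the mirrors of all new vertices and edges.

Put $\tilde\xi_v=\gamma^{-l(v)}\zeta_v$. Edges to higher levels contribute at most $K^2\gamma$ to $|\dot{\tilde\xi}_v|$. Hence $|\tilde\xi_v|\le4K^2$ at non-input nodes. An edge $e=(u,v)$ contributes $c_e\sigma_e$ with $\sigma_e\in[-1,1]$. We have $\sigma_e=\sgn\tilde\xi_u$ whenever $|\zeta_u|>|\zeta_v|$, and in particular whenever $|\tilde\xi_u|>4K^2\gamma$.

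The new edges exert a total force $O(K^2\gamma)$ on the original instance. By Lemma~\ref{lem:contract}, the inputs are therefore accurate to $O(K^2\gamma+(2/s)^m)$. For suitable $\gamma=\Theta(\eta/K^2)$ and $m=O(nd)$, we obtain an $\eta$-run. So $\zeta_o(1)$ decides $\Psi$ with margin $\frac12\gamma^{O(d)}=2^{-O(nd^2)}$.

The data lie in the fixed number field $\mathbb Q(s)$ and can be approximated in polynomial time. By Lemma~\ref{lem:contract}, rounding them changes the flow by at most a constant times the sum of the rounding errors. Rounding to $O(nd^2)$ bits preserves half the margin. \qed

\subsection{Proof of Lemma~\ref{lem:kink}}
\emph{Two kinds of faces.} Every edge of a base polytope is parallel to a difference of two unit vectors~\cite{Fuj}. If $\dim B\le1$, then, since $0\in B$, the function $F(S)=\max_{y\in B}y(S)$ would depend on at most two elements. Hence $B$ has a two-dimensional face, and some edge $E$ of that polygon does not contain $0$. The support function of $E$ is
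\[
f_E(x)=\langle y,x\rangle+\kappa|x_i-x_j|,
\]
where $y$ is the midpoint of $E$, $\kappa>0$ and $i\ne j$. Choose a rational vector $z$ whose set of maximizers in $B$ is $E$. Then $z_i=z_j$, and $f(z)>0$ because $0\in B\setminus E$. After adding a constant and scaling, we may assume that $z_i=z_j=0$ and $f(z)=1$.

We also use a nonzero vertex $E=\{y\}$ of $B$, for which $f_E(x)=\langle y,x\rangle$. Its coordinates sum to zero, so we can choose $i$ with $y_i$ of either sign. Again there is a rational $z$ with maximizing face $E$, $z_i=0$ and $f(z)=1$.

In both cases, for all $\rho\ge0$ and $x\in\mathbb R^k$,
\begin{equation}\label{eq:local}
\text{every element of }\partial(\tfrac12f^2)(\rho z+x)\text{ is within }O(\|x\|)\text{ of }\rho\,\partial f_E(x).
\end{equation}
Indeed, if $\|x\|<c\rho$ for a small constant $c$, then $\partial f(\rho z+x)=\partial f_E(x)$ and $f(\rho z+x)=\rho+O(\|x\|)$. Otherwise all the vectors involved have norm $O(\|x\|)$.

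\emph{Construction.} Each vertex of the TV instance will have degree $\Delta_0+1$. Let $W_0$ be the corresponding entry of $D$, or of $D+I$ in the variant. Each component is assigned one of the faces above and a value $\rho$. Its positions other than $i$ (and $j$, for an edge $E$) are filled by private new vertices, which start at the corresponding entries of $\rho z$.

For each edge $\{u,v\}$, use a component of the first kind, with $u,v$ in positions $i,j$ and $\rho=W_0w_{uv}/(\alpha\kappa)$. The linear parts of the functions $\rho f_E$ give each $v$ a known constant force. Add one component of the second kind at $v$, choosing $i$ and $\rho$ so that the total constant force becomes $W_0b_v/\alpha$. Add further components of the second kind, with $\rho=0$, until $v$ has degree $\Delta_0+1$. Start $v$ at $\tau\zeta_v(0)$.

\emph{Analysis.} By Lemma~\ref{lem:contract}, all speeds are at most $N_0^{O(1)}$. During $[0,\tau]$, the values on each component therefore stay within $N_0^{O(1)}\tau$ of $\rho z$, and the teleportation term is at most $N_0^{O(1)}\tau$. By~\eqref{eq:local}, the functions $x_v(\tau t)/\tau$ satisfy~\eqref{eq:TV} with residual $N_0^{O(1)}\tau$. Lemma~\ref{lem:contract} gives the estimate with $\lambda=1$. The DP is positively homogeneous in $a$, so we can scale $a$ into $[-1,1]^N$ by a factor $\lambda\ge N_0^{-O(1)}$. \qed

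\subsection{Proof of Theorem~\ref{thm:breaks}}
Round the data of Lemma~\ref{lem:osc} to sufficiently many bits, $O(m)$ each. By Lemma~\ref{lem:contract}, the flow stays within $O((2/s)^m)=o(s^{-m/2})$ of $\zeta^\circ$. By part (ii) with $j=\lfloor m/2\rfloor$, the difference across some edge changes sign $\Omega(2^{m/2})$ times. This forces $\Omega(2^{m/2})$ breakpoints.

Apply Lemma~\ref{lem:kink} to this instance, with the ordinary three-vertex hyperedge, $z=(0,0,-1)$, and a sufficiently small $\tau=2^{-O(m)}$. The hypergraph has $O(m)$ vertices and maximum degree five. In the hyperedge representing the chosen edge, the private vertex stays lowest during $[0,\tau]$, and the other two exchange order $\Omega(2^{m/2})$ times. The last assertion is Lemma~\ref{lem:tvhard}. \qed

\section{Proofs for Labeled Data}\label{sec:labels}
\subsection{Proof of Lemma~\ref{lem:pulse}}
The tree consists of $\Gamma$ paths of length $\ell=\lceil4\log_2(1/\nu)\rceil$ joined at $g$. We take $\Gamma=c_1\ell^2$ for a large constant integer $c_1$. The value $y_g$ depends only on the average label $\bar a_m$ at each distance $m$ from $g$.

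We first design these averages for infinite paths. Let $S_k$ be the simple random walk on $\mathbb Z$. For a bounded sequence $\bar a$, put
\[
\psi(t)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,\mathbb E\,\bar a_{|S_k|}.
\]
The linear map $\bar a\mapsto\psi$ is bounded from $\ell_\infty$ to $C^2[0,1]$. The corresponding series for $y_g$ has the same terms for $k\le\ell$. So if $\|\bar a\|_\infty\le1$ and the tree realizes $\bar a_0,\dots,\bar a_\ell$, then
\begin{equation}\label{eq:trunc}
\|y_g-\psi\|_{C^2[0,1]}=O(2^{-\ell})=O(\nu^4).
\end{equation}

\emph{The shape.} The sequence $\cos(m\theta)$ gives $\psi=e^{-(1-\cos\theta)t}$. Combining the angles $0,\frac\pi3,\frac\pi2,\frac{2\pi}3$, we obtain a sequence bounded by $\frac12$ that gives
\[
\psi_0(t)=-\tfrac1{16}\big(1-e^{-t/2}\big)\big(e^{-t/2}-e^{-t_0/2}\big)^2 .
\]
Its first entry is $\psi_0(0)=0$. Uniformly in $t_0\in[\frac12,1]$, the following quantities are negative and bounded away from zero: $\dot\psi_0$ in a fixed neighborhood of $0$, $\ddot\psi_0$ in a fixed neighborhood of $t_0$, and $\psi_0$ on the rest of $[0,1]$.

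\emph{Rounding.} For $m\ge1$, the coefficient of $\bar a_m$ in $\psi$ is $G_m(t)=2e^{-t}I_m(t)$, where
\[
I_m(t)=\sum_{j\ge0}\frac{(t/2)^{m+2j}}{j!\,(m+j)!}.
\]
For $t\in[\frac12,1]$, this series gives $t\dot I_m=mI_m+tI_{m+1}$, $I_{m+1}\le I_m/4$ and $I_m/I_{m+1}=O(m)$. In particular $t\dot I_m/I_m\in[m,m+\frac14]$. Put $\mathbf g_m=(G_m(t_0),\dot G_m(t_0))$. The slopes of consecutive vectors $\mathbf g_m$ thus increase by $\Theta(1)$. It follows that $\mathbf g_m$ is a linear combination of $\mathbf g_{m+1}$ and $\mathbf g_{m+2}$ with coefficients $O(m^2)$.

First change $\bar a_1$ and $\bar a_2$ by $O(\chi)$ so that $(\psi(t_0),\dot\psi(t_0))=(\chi,0)$. Then, for $m=1,\dots,\ell$ in turn, move $\bar a_m$ by at most $1/\Gamma$ to a multiple of $1/\Gamma$, and restore these two values by changing $\bar a_{m+1}$ and $\bar a_{m+2}$. Each entry changes in total by $O(\ell^2/\Gamma+\nu^3)$, which is below any prescribed constant when $c_1$ is large and $\nu$ is small. Carrying out the computation with $O(\ell)$ bits adds an error $O(\nu^4)$ to the two values.

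Now $\bar a_0=0$, and $\bar a_1,\dots,\bar a_\ell$ are multiples of $1/\Gamma$ in $[-\frac34,\frac34]$. They can be realized by labels in $\{-1,0,1\}$ with one path labeled $+1$ throughout. Let $u$ be the neighbor of $g$ on that path.

\emph{Verification.} The value $y_u(t)$ is the expected label at time $t$ of the rate-one random walk started at $u$. This walk leaves the path at rate at most $\frac12$. Hence $y_u\ge2e^{-1/2}-1>\frac15$, proving (i).

By~\eqref{eq:trunc} and the bound on the changes, $y_g$ is close enough to $\psi_0$ in $C^2$ to inherit its three negativity properties. Moreover $y_g(0)=0$, $y_g(t_0)=\chi+O(\nu^4)$ and $\dot y_g(t_0)=O(\nu^4)$. Since $\chi\le\nu^3$, Taylor's theorem at $t_0$ gives (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:labels}}
Membership in PSPACE follows from Lemma~\ref{lem:euler}. For hardness, apply Lemmas~\ref{lem:tvhard} and~\ref{lem:kink} with $\alpha=1$ and $W=D+I$. We obtain a $3$-uniform hypergraph $H$ with $R=n^{O(1)}$ hyperedges, a vector $a$ with $\|a\|_\infty\le1$, and $\tau\le\frac14$. The solution of $W\dot x\in-\partial Q(x)$, $x(0)=a$, has a coordinate $x_o(\tau)$ that decides $\Psi$ with margin $\mu=2^{-O(nd^2)}$.

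Let $\nu=(\mu/R)^{c_2}$ for a large constant integer $c_2$. Put $t_0=1-\tau-\nu$ and $\kappa=\nu^3/(1+\max_vW_{vv})$. For each vertex $v$ of $H$, take a separate tree from Lemma~\ref{lem:pulse} with
\[
\chi=\kappa|a_v|\,\frac{\Gamma+W_{vv}}\Gamma\le\nu^3 .
\]
Negate its labels if $a_v<0$. Replace its edge $\{g,u\}$ by the hyperedge $\{g,u,v\}$, and label $v$ with $0$. The degrees in the trees are unchanged, and the degrees on $H$ are now given by $W$.

Let $x'$ be the heat diffusion of this hypergraph. We describe the case $a_v\ge0$; the other case is symmetric. Whenever $x'_g\le x'_v\le x'_u$, the force of the edge $\{g,u\}$ is an admissible force for the new hyperedge.

\emph{Before time $t_0-\nu$.} By parts (i) and (ii) of Lemma~\ref{lem:pulse}, the curve that equals $0$ on $H$ and $y$ on each tree is a solution. By uniqueness, it is $x'$.

\emph{From $t_0-\nu$ to $t_0+\nu$.} Let $m_v(t)=\max\{0,\max_{t_0-\nu\le t'\le t}y_g(t')\}$. Define a curve $\hat x$ by
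\[
\hat x_v=\frac\Gamma{\Gamma+W_{vv}}\,m_v,\qquad\hat x_g=y_g-\frac{W_{vv}}{\Gamma+W_{vv}}\,m_v,
\]
with $\hat x=y$ on the other tree vertices. Then $\hat x_v-\hat x_g=m_v-y_g\ge0$, with equality wherever $\dot m_v>0$.

At such times $g$ and $v$ tie for the minimum of their hyperedge. Its upward force $\hat x_u-\hat x_g\ge\frac1{10}$ may then be split between them arbitrarily. Give $v$ the share
\[
W_{vv}\dot{\hat x}_v=\Gamma(\dot y_g-\dot{\hat x}_g)=O(R\nu),
\]
which is nonnegative and smaller than $\frac1{10}$. All remaining discrepancies come from displacements of size $m_v=O(\nu^3)$. Hence $\hat x$ has residual $(R\Gamma)^{O(1)}\nu^3$. By Lemma~\ref{lem:contract}, at time $t_0+\nu=1-\tau$ it is within $(R\Gamma)^{O(1)}\nu^4$ of $x'$. By part (iii) of Lemma~\ref{lem:pulse}, $\hat x_v=\kappa a_v+O(\nu^4)$ at that time.

\emph{From $1-\tau$ to $1$.} Consider the curve that equals $\kappa x(t-1+\tau)$ on $H$ and, on each tree, follows the linear diffusion started from $\hat x(1-\tau)$. On the trees it stays within $O(\nu^3)$ of $y$, because linear diffusion is nonexpansive in $\ell_\infty$. On $H$ its entries have magnitude at most $R^{O(1)}\nu^3$, by Lemma~\ref{lem:contract}. Since $y_g\le-c\nu^2$ and $y_u\ge\frac15$, each $v$ stays strictly between its vertices $g$ and $u$. The curve is therefore an exact solution, and Lemma~\ref{lem:contract} gives
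\[
|x'_o(1)-\kappa x_o(\tau)|\le(R\Gamma)^{O(1)}\nu^4\le\kappa\mu/2 .
\]
The last inequality holds for large $c_2$, since $\Gamma=O(\log^2(1/\nu))$.

Thus $x'_o(1)$ decides $\Psi$ with margin $\kappa\mu/2=2^{-O(nd^2)}$. Adding polynomially many disjoint edges with zero labels makes this margin at least $2^{-N}$. The case $i=0$ gives PSPACE-hardness. The case $i=n$ needs only $L=O(n)$ bits, which gives the ETH lower bound. \qed

\end{document}
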